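# Covariance Tapering for Interpolation of Nonstationary Fields at Random Locations

Claude

*Autonomous unpublished manuscript*

The infill theory of covariance tapering rests on spectral densities, and Furrer, Genton and Nychka (2006) left open how well the method predicts nonstationary fields. We answer this for noise-free data when the observation and prediction locations are drawn independently from one arbitrary distribution on a compact set. The covariance may be any continuous one whose kriging variance decays at most polynomially. Then tapering with an infinitely differentiable taper, at every fixed range, gives asymptotically optimal predictions and correct prediction variances if and only if the screening effect holds. Both are true whenever the covariance is infinitely differentiable off the diagonal. The limits are in probability, outside a set of sample sizes of logarithmic density zero, and an example shows that this set cannot be dispensed with. Under standard derivative bounds on the covariance, the same limits hold for sufficiently smooth Wendland tapers of shrinking range. For a bounded sampling density this leaves on average $O(n^\epsilon)$ nonzero entries per row, for any given $\epsilon>0$. For such densities and Matérn fields with smoothly varying variance, anisotropy and smoothness, no sample sizes need to be excluded.

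Keywords: asymptotic optimality, kriging, nonstationary covariance, principal irregular term, screening effect, sparse matrix.

## 1 Introduction

Tapering multiplies a covariance by a compactly supported correlation function, so that the kriging equations become sparse. Furrer, Genton and Nychka (2006), hereafter FGN, proved that a suitable taper of fixed range costs nothing asymptotically when the field is stationary Matérn. Their informal explanation was the screening effect: once nearby observations are known, distant ones add little. That explanation mentions neither stationarity nor a parametric family, but their proof needs both. They left the nonstationary case open. They also asked for a condition on the taper in the spatial domain, and conjectured that its principal irregular term is what matters.

Large datasets are seldom stationary, so the first of these questions concerns the typical use of the method. This paper shows that, at random locations, the informal explanation is a theorem about very general covariances. The proof uses no spectral density for the field, no local stationarity and no comparison with a Sobolev space.

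### 1.1 Spatial Prediction

Let $Z$ be a mean zero field with continuous covariance $K$ on a compact set $\mathcal D\subset\mathbb R^d$. It is observed without error at $x_1,\dots,x_n$ and predicted at $x^*$. For a working covariance $K'$, the kriging weights minimize the variance of $Z(x^*)-\sum w_iZ(x_i)$ computed under $K'$. We write $\varrho_n(K')$ for this minimum, and $\mathrm{MSE}_n(K')$ for the variance of the same error under $K$. The optimal mean squared error is $\varrho_n=\varrho_n(K)$. Let $\varrho_n^\delta$ be the optimal mean squared error when only the observations within distance $\delta$ of $x^*$ are used.

A *taper* is a real, continuous, positive definite function $T$ on $\mathbb R^d$ with $T(0)=1$ and $T(y)=0$ for $|y|\ge1$. The tapered covariance with range $\theta$ is
$$K_\theta(x,y)=K(x,y)\,T\big((x-y)/\theta\big).$$
We seek the two limits
$$\frac{\mathrm{MSE}_n(K_\theta)}{\varrho_n}\to1,\tag{1}$$
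$$\frac{\varrho_n(K_\theta)}{\varrho_n}\to1.\tag{2}$$
Together they say that the tapered predictor is efficient and that the variance reported with it is correct.

### 1.2 Tapering and Screening

FGN rely on the spectral criterion of Stein (1993), and Stein (2013) extends their result to further stationary models. Furrer, Bachoc and Du (2016) treat increasing domains. Tapers for nonstationary fields are proposed and tested numerically by Bolin and Wallin (2016).

Kirchner and Bolin (2022) characterize, without stationarity, when a working covariance is asymptotically optimal uniformly over all linear functionals and all consistent observation schemes. Their conditions are an equivalence of Cameron–Martin spaces and the compactness of an operator. Our main results cannot follow from a criterion of this kind, because they cover fields for which optimality along every dense sequence is false (Proposition 3.2).

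Shrinking supports have been studied for stationary models. Wang and Loh (2011) consider estimation. Xiang, Dai, Genton and Wang (2026) and Kassi, Stankewitz and Szabó (2026) obtain optimal rates from noisy data with compactly supported and truncated kernels. The limits (1) and (2) require the optimal constant as well.

The screening effect has been proved under spectral conditions by Stein (2002, 2011), and for Green's functions of elliptic differential operators by Schäfer, Sullivan and Owhadi (2021). We know of no earlier result that derives screening or optimal tapering from off-diagonal smoothness and a lower bound on the kriging variance, or that shows the two properties to be equivalent.

### 1.3 Outline

We address two questions.

**Question A.** For which fields is tapering asymptotically optimal?

**Question B.** How smooth must the taper be, and how short can its range be?

Section 2 states the main theorems. Section 3 discusses practical tapers and shows that two restrictions in the theorems are necessary. Section 4 treats nonstationary Matérn fields, and Section 5 discusses the limits of the theory. Proofs are in the appendices.

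## 2 Properties of Tapering

### 2.1 Finite Sample Inequalities

The first result holds for every covariance and every set of locations. Part of it concerns tapers with a spectral density $f$ such that, for some positive $c_1,c_2,p$,
$$c_1(1+|\omega|)^{-p}\le f(\omega)\le c_2(1+|\omega|)^{-p}.\tag{3}$$

**Theorem 2.1.** *For any covariance $K$, locations in $\mathcal D$, taper $T$ and range $\theta$,*
$$\varrho_n\le\varrho_n^\theta\le\varrho_n(K_\theta),\tag{4}$$
$$0\le\mathrm{MSE}_n(K_\theta)-\varrho_n\le M\{\varrho_n(K_\theta)-\varrho_n\}.\tag{5}$$
*The constant $M$ depends only on $T$ and $\operatorname{diam}(\mathcal D)/\theta$. If $T$ satisfies (3), it depends only on $T$.*

The inequality $\varrho_n\le\varrho_n(K_\theta)$ is essentially the step behind the determinant inequality of Oppenheim (1930). By (4), the limit (2) implies screening. By (5), it also implies (1), and under (3) it does so however fast the range shrinks. The remaining task is to prove (2).

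### 2.2 Random Locations

**Sampling Condition.** *The locations $x^*,x_1,x_2,\dots$ are drawn independently of each other and of $Z$ from a probability distribution $P$ on $\mathcal D$.*

The distribution may be highly uneven, or concentrated on a surface or a network. Mean squared errors are computed conditionally on the locations, so they are random variables.

**Roughness Condition.** *For some $0<\nu<\infty$, $\Pr(\varrho_n\ge n^{-2\nu/d})\to1$.*

This excludes fields that can be predicted faster than any power of $n$. If $P$ has a bounded density, it holds whenever $K$ is the sum of an arbitrary covariance and a Matérn covariance of smoothness less than $\nu$ (see Theorem 4.1). In particular, it then holds for every stationary field whose spectral density is bounded below by a multiple of a negative power of $1+|\omega|$.

The upper logarithmic density of a set $E$ of positive integers is $\limsup_{L\to\infty}(\log L)^{-1}\sum_{n\in E,\,n\le L}1/n$. We say that $R_n\to1$ *for almost all $n$* if, for every $\epsilon>0$, the set of $n$ with $\Pr(|R_n-1|>\epsilon)>\epsilon$ has logarithmic density zero. By a diagonal argument, this is the same as convergence in probability outside a single set of density zero. One such set serves for countably many limits.

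### 2.3 The Screening Theorem

Assumptions on derivatives of $K$ refer to an extension of $K$ to $\mathcal O\times\mathcal O$, where $\mathcal O$ is a bounded open set containing $\mathcal D$.

**Theorem 2.2.** (Screening Theorem) *Assume the Sampling and Roughness Conditions, and let $T$ be an infinitely differentiable taper. The following are equivalent.*

*(i) For every $\delta>0$, $\varrho_n^\delta/\varrho_n\to1$ for almost all $n$.*

*(ii) For every fixed $\theta>0$, (1) and (2) hold for almost all $n$.*

*Both are true if $K(x,y)$ is infinitely differentiable on $\{x\ne y\}$.*

This answers Question A. Some restriction away from the diagonal is unavoidable. For example, let $Z(x)=B(|x|)$ with $B$ a Brownian motion, and let $P$ be uniform on $[-1,1]$. Observations near $-x^*$ are then as useful as those near $x^*$, and (i) fails.

The proof standardizes each observation by its leave-one-out standard deviation. In this scale, the tapered and the true covariance matrices differ by a matrix of small norm plus a matrix of rank $o(n)$. At random locations, a perturbation of rank $o(n)$ does no more harm than losing $o(n)$ observations. For almost all $n$, such a loss does not change the kriging variance to first order.

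### 2.4 The Sparse Taper Theorem

A fixed range leaves a fixed proportion of nonzero entries. To let it shrink, we quantify the smoothness of $K$ off the diagonal.

**Derivative Condition.** *For every multi-index $\alpha$ there is an $M_\alpha$ with $|\partial_x^\alpha K(x,y)|\le M_\alpha|x-y|^{-|\alpha|}$ for $x\neq y$.*

This is a weak form of the usual assumption behind hierarchical matrices (Hackbusch, 2015). The condition on the taper concerns only its behavior at the origin.

**Taper Condition.** *For some $\beta>0$, $T(y)$ equals a polynomial plus $O(|y|^\beta)$ as $y\to0$.*

It holds if the principal irregular term of $T$ is a multiple of $|y|^\beta$.

**Theorem 2.3.** (Sparse Taper Theorem) *Assume the Sampling, Roughness, Derivative and Taper Conditions, with $\beta>2\nu$. Suppose that $\theta=\theta_n\ge n^{-\kappa/d}$ for all large $n$, where*
$$\kappa<1-2\nu/\beta.\tag{6}$$
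*Then (2) holds for almost all $n$. So does (1), provided that $\theta$ is constant or $T$ satisfies (3). If in addition*
$$\varrho_{\lfloor n/2\rfloor}/\varrho_n=O_p(1),\tag{7}$$
*these limits hold in probability along all $n$.*

For a constant range, the only requirement on the taper is $\beta>2\nu$. It need not be differentiable away from the origin, and its spectral density may have zeros. At random locations, the principal irregular term therefore has the role that FGN conjectured for it. The theorem reaches this conclusion directly and makes no claim about their spectral Tail Condition.

## 3 Choice of Taper and Sharpness

### 3.1 Practical Tapers

An infinitely differentiable taper is obtained by convolving a smooth, even bump function with itself and normalizing. For $k\ge1$, the Wendland function of minimal degree and class $C^{2k}$ in $\mathbb R^d$ satisfies the Taper Condition with $\beta=2k+1$. It also satisfies (3) with $p=\beta+d$ (Wendland, 1995, 1998).

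If $P$ has a bounded density, the range $n^{-\kappa/d}$ leaves on average $O(n^{1-\kappa})$ nonzero entries per row. Under Theorem 2.3, a Wendland taper thus needs only $O(n^{2\nu/\beta+\epsilon})$ entries per row. This exponent can be made arbitrarily small by increasing $k$. By (4), under the same conditions on the field, screening takes place within distance $n^{-\kappa/d}$ for every $\kappa<1$, for almost all $n$.

For the limit (2), the bound (6) cannot be improved.

**Proposition 3.1.** *Assume the Sampling and Roughness Conditions, with $P$ having a bounded density. Let $T$ satisfy (3) with $p=\beta+d$, and suppose that $\varrho_n=O_p(n^{-2\nu_0/d})$. If $\theta=n^{-\kappa/d}$ with $0\le\kappa<1$ and $\kappa>1-2\nu_0/\beta$, then $\varrho_n(K_\theta)/\varrho_n\to\infty$ in probability.*

A Matérn field of smoothness $\nu_0$ meets these assumptions, and satisfies the Roughness Condition for every $\nu>\nu_0$.

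### 3.2 Exceptional Sample Sizes

**Proposition 3.2.** *Let $P$ be uniform on $[0,1]$. There are a continuous covariance satisfying the Roughness and Derivative Conditions and a sequence $n_k\to\infty$ such that, for every taper of class $C^4$ and every fixed $\theta$,*
$$\liminf_{k\to\infty}\Pr\{\mathrm{MSE}_{n_k}(K_\theta)>2\varrho_{n_k}\}>0.$$

Hence "almost all $n$" cannot be replaced by "all $n$" in Theorems 2.2 and 2.3 without a further assumption such as (7).

## 4 Interpolation of Nonstationary Matérn Fields

Consider scale mixtures
$$K(x,y)=K_0(x,y)+\int_0^1t^{\nu(x)+\nu(y)}G_t(x,y)\,\frac{dt}t.\tag{8}$$
Here $K_0$ is a covariance, $\nu(\cdot)$ is positive, and both are infinitely differentiable. The $G_t$ are covariances with $G_t(x,x)\ge c>0$ and, for all $q$ and all derivatives in $(x,y)$,
$$|\partial^\alpha G_t(x,y)|\le M_{\alpha,q}\,t^{-|\alpha|}(1+|x-y|/t)^{-q}.$$

This class contains the nonstationary Matérn covariance of Paciorek and Schervish (2006) and Stein (2005),
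$$K(x,y)=a(x)a(y)\,|\Sigma_{xy}|^{-1/2}\,r^{\bar\nu}\mathcal K_{\bar\nu}(r),\qquad r^2=(x-y)^{\mathsf T}\Sigma_{xy}^{-1}(x-y).$$
In this formula $\mathcal K$ is the modified Bessel function, $\Sigma_{xy}=\{\Sigma(x)+\Sigma(y)\}/2$ and $\bar\nu=\{\nu(x)+\nu(y)\}/2$. The positive functions $a,\nu$ and the positive definite matrix $\Sigma$ are infinitely differentiable. To obtain (8), split the integral
$$r^{\bar\nu}\mathcal K_{\bar\nu}(r)=2^{\bar\nu}\int_0^\infty t^{2\bar\nu}e^{-t^2-r^2/(4t^2)}\,\frac{dt}t$$
at $t=1$, and recall that $|\Sigma_{xy}|^{-1/2}e^{-r^2/(4t^2)}$ is a covariance (Paciorek and Schervish, 2006).

**Theorem 4.1.** *Let $K$ have the form (8), and assume the Sampling Condition with $P$ having a bounded density. Then the Derivative Condition holds, and both $n^{2\nu(x^*)/d}\varrho_n$ and its reciprocal are $O_p(1)$.*

*Consequently, if $T$ satisfies the Taper Condition with $\beta>2\nu_{\max}$, where $\nu_{\max}=\max_{\mathcal D}\nu(x)$, then (1) and (2) hold in probability along all $n$ for every fixed $\theta$. If $T$ also satisfies (3), they hold for $\theta=n^{-\kappa/d}$ whenever $\kappa<1-2\nu_{\max}/\beta$.*

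A single stationary taper, chosen for the smoothest part of the field, therefore serves the whole domain.

## 5 Discussion

Among fields that satisfy the Roughness Condition, the asymptotic success of smooth tapering at random locations is decided by screening. Screening in turn follows from smoothness of the covariance off the diagonal. The form of the singularity on the diagonal can change with location, direction and scale.

This generality requires a weaker mode of convergence than that of FGN, who treat a fixed prediction point and every dense sequence. Our limits say that the $P$-measure of the set of prediction points with relative loss above $\epsilon$ tends to zero in probability. Proposition 3.2 shows that their form of the statement is false at our level of generality.

We have not obtained rates of convergence in (1) and (2). Apart from Theorem 2.1, the results do not cover deterministic grids, because the proofs rely on exchangeability. Measurement error and estimated covariances are also not treated.

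## Appendix A: Proofs

Throughout, $c$ and $M$ denote positive constants that may change from line to line.

### A.1 The Finite Sample Inequalities

*Proof.* (Theorem 2.1) Translate and rescale so that $x_0:=x^*=0$ and $\theta=1$. Let $\lambda_0=1$ and $\lambda_i=-w_i$, where the $w_i$ are the tapered kriging weights. For a symmetric kernel $S$, put
$$\Delta(S)=\sum_{i,j=0}^n\lambda_i\lambda_jK(x_i,x_j)S(x_i,x_j)-S(0,0)\varrho_n.$$
Identify $T$ with the kernel $T(y-z)$. Then $\Delta(1)=\mathrm{MSE}_n(K_\theta)-\varrho_n$ and $\Delta(T)=\varrho_n(K_\theta)-\varrho_n$.

For the kernel $(g\otimes g)(y,z)=g(y)g(z)$, the double sum is the variance of $\sum\lambda_ig(x_i)Z(x_i)$, which is at least $g(0)^2\varrho_n$. On a finite set, every positive semidefinite kernel is a sum of such kernels. Hence $\Delta(S)\ge\Delta(S')$ whenever $S-S'$ is positive semidefinite, which we write as $S\succeq S'$. We also use the standard fact that $\|g\|^2T\succeq g\otimes g$ for every $g$ in the reproducing kernel Hilbert space $H$ of $T$.

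The function $g=T$ has norm one, equals one at the origin and vanishes outside the unit ball. So $\Delta(T)\ge\Delta(g\otimes g)\ge\varrho_n^\theta-\varrho_n$, which gives (4).

Next, let $\alpha$ be a multi-index of least order with $\int y^\alpha T(y)\,dy\ne0$. The convolution of $T$ with $y^\alpha$ is a nonzero constant. Truncating $y^\alpha$ to the ball of radius $\operatorname{diam}(\mathcal D)+1$ and normalizing yields a $g\in H$ that equals one on $\mathcal D$. Thus $\Delta(1)\le\|g\|^2\Delta(T)$, which is (5).

Now assume (3). We use exponential weights in the manner of Combes and Thomas (1973). Let $\zeta$ be smooth, compactly supported and equal to one on the unit ball, and set $\psi_v(y)=\zeta(y)\{\cosh(v^{\mathsf T}y)-1\}$. The Fourier transform of $T\psi_v$ is $f*\hat\psi_v$, and (3) gives
$$|f*\hat\psi_v(\omega)|\le Mf(\omega)\int(1+|\xi|)^p|\hat\psi_v(\xi)|\,d\xi.$$
The integral tends to zero with $v$. So there is a $\delta>0$, depending only on $T$, such that $T(y-z)\cosh\{v^{\mathsf T}(y-z)\}\succeq T/2$ for all $v\in\{-\delta,\delta\}^d$. Let $\mathrm E_v$ be the average over these $v$, and define
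$$S(y,z)=\tfrac12T(y-z)\,\mathrm E_v\big(e^{2v^{\mathsf T}y}+e^{2v^{\mathsf T}z}\big)=\mathrm E_v\big[e^{v^{\mathsf T}y}e^{v^{\mathsf T}z}\,T(y-z)\cosh\{v^{\mathsf T}(y-z)\}\big].$$

The kriging equations say that $\sum_j\lambda_jK(x_i,x_j)T(x_i-x_j)=0$ for $i\ge1$. The first form of $S$ therefore gives $\Delta(S)=\Delta(T)$. The function $g(y)=1/\mathrm E_ve^{v^{\mathsf T}y}=\prod_k\operatorname{sech}(\delta y_k)$ is a Schwartz function, so it lies in $H$ by (3). Put $g_v(y)=e^{v^{\mathsf T}y}g(y)$. The second form of $S$ gives
$$2\|g\|^2S\succeq\mathrm E_v(g_v\otimes g_v)\succeq(\mathrm E_vg_v)\otimes(\mathrm E_vg_v)=1.$$
Hence (5) holds with $M=2\|g\|^2$. □

### A.2 Standardized Matrices

The Sampling and Roughness Conditions are assumed for the rest of Appendix A. Since $\varrho_n$ is nonincreasing in $n$, they imply that every $\varrho_n$ is almost surely positive. All covariance matrices of $Z$ at the sampled locations are thus nonsingular.

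Put $N=n+1$ and relabel $x^*$ as $x_N$. Let $\varrho(i\mid I)$ be the kriging variance of $Z(x_i)$ given $Z(x_j)$, $j\in I$. Let $\sigma_i^2$ be its kriging variance given the other $n$ values. This is distributed as $\varrho_n$. For an $N\times N$ matrix $\mathbf A$, write $\hat{\mathbf A}_{ij}=\mathbf A_{ij}/(\sigma_i\sigma_j)$. This scaling commutes with the Schur product $\circ$.

Let $\mathbf C$ be the true covariance matrix and $\mathbf Q=\hat{\mathbf C}^{-1}$. Then $\mathbf Q$ is the Gram matrix, in the covariance inner product, of the standardized leave-one-out errors $e_1,\dots,e_N$. Each $e_i$ has norm one, is orthogonal to $Z(x_j)$ for $j\ne i$, and has inner product $\sigma_i$ with $Z(x_i)$. If $\Pi_I$ denotes projection onto the span of $Z(x_j)$, $j\in I$, it follows that
$$\|\Pi_Ie_i\|^2=\sigma_i^2/\varrho(i\mid I\setminus\{i\}),\qquad i\in I.\tag{9}$$

Write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms of a matrix. We measure matrices of order $N$ by
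$$s(\mathbf A)=\inf_{\mathbf R}\{\operatorname{rank}(\mathbf R)/N+\|\mathbf A-\mathbf R\|\},$$
as is done in the theory of Toeplitz-like matrices (Garoni and Serra-Capizzano, 2017). A sequence of random matrices is *negligible* if $s\to0$ in probability. We use the following elementary facts.

- The function $s$ is subadditive, and altering $r$ rows or columns changes it by at most $r/N$.
- If $s(\mathbf A)<\epsilon$, at most $\epsilon N$ singular values of $\mathbf A$ exceed $\epsilon$.
- We have $s(\mathbf A)\le2(\|\mathbf A\|_1/N)^{1/2}$ and $\|\mathbf A\|_1\le\sqrt N\|\mathbf A\|_F$.
- Schur multiplication by a correlation matrix increases neither $\|\cdot\|$ nor $\|\cdot\|_1$.

Only $o_p(N)$ indices have $\sigma_i^2<n^{-2\nu/d}$. Discarding them shows that $\hat{\mathbf A}$ is negligible in each of two cases:

**(N1)** the entries of $\mathbf A$ are uniformly $O(n^{-2\nu/d-2})$;

**(N2)** $\mathbf A$ is positive semidefinite and its diagonal is uniformly $o(n^{-2\nu/d})$.

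### A.3 Regular Sample Sizes

Call an infinite set of sample sizes *regular* if $\varrho_{\lfloor\eta n\rfloor}/\varrho_n=O_p(1)$ along it for every $0<\eta<1$. Call it *strongly regular* if, along it,
$$V_n=\sup_{j\ge1}j^{-1}\log(\varrho_{\lfloor n/2^j\rfloor}/\varrho_n)=O_p(1),$$
where $\varrho_0=K(x^*,x^*)$. Strongly regular sets are regular. Under (7), the set of all sample sizes is regular.

**Lemma A.1.** *Every set $E$ of positive upper logarithmic density contains a strongly regular set.*

*Proof.* The sequence $g_i=-\log\varrho_{\lfloor2^i\rfloor}$, $i\in\mathbb Z$, is nondecreasing, and constant for $i\le-1$. Put $W_i=\sup_{j\ge1}(g_i-g_{i-j})/j$. Then $V_n\le2W_i$ for $2^{i-1}<n\le2^i$.

At most $(g_L-g_{-1})/M$ indices $i\le L$ have $W_i>M$. This is the one-sided Hardy–Littlewood inequality. To see it, take the largest such $i$, remove an interval $(i-j,i]$ over which $g$ increases by more than $Mj$, and repeat on the indices up to $i-j$.

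With $a=2\nu/d$, the Roughness Condition gives $g_L-g_{-1}\le aL$ with probability tending to one. Therefore
$$\limsup_{L\to\infty}\frac1L\sum_{i=1}^L\Pr(W_i>M)\le\frac aM.$$
Each dyadic block has $\sum1/n\le\log2$. So $E_l=\{n:\Pr(V_n>2M_l)>1/l\}$ has upper logarithmic density at most $al/M_l$. Choose the $M_l$ so that $\sum_lal/M_l$ is less than the upper density of $E$. Then we can pick $n_1<n_2<\cdots$ in $E$ with $n_k\notin E_1\cup\dots\cup E_k$, and these form a strongly regular set. □

A limit that holds in probability along every regular set therefore holds for almost all $n$.

**Lemma A.2.** *Let $0<\eta<1$.*

*(a) Along a regular set, there is a $\Lambda$ such that, for large $n$ and with probability at least $1-\eta$, at most $\eta N$ eigenvalues of $\hat{\mathbf C}$ exceed $\Lambda$.*

*(b) Along a strongly regular set, there is a $p$ such that, for large $n$ and with probability at least $1-\eta$, the following holds. For some index set $I$ with $|I|\ge(1-\eta)N$, the $k$th largest eigenvalue of the principal submatrix $\hat{\mathbf C}[I]$ is at most $(4N/k)^p$ for all $k$.*

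*Proof.* Projecting on the first $m$ observations splits $\mathbf C$ into a matrix of rank $m$ and a covariance matrix with diagonal $\varrho(i\mid1,\dots,m)$. Suppose this diagonal is at most $M\sigma_i^2$ for $i\in I$. A trace bound then shows that at most $m+MN/\Lambda$ eigenvalues of $\hat{\mathbf C}[I]$ exceed $\Lambda$.

For (a), take $m=\lfloor\eta n/3\rfloor$. By exchangeability and Markov's inequality, we can choose $M$ so that $I$ omits at most $\eta N/3$ indices with probability at least $1-\eta$. Take $\Lambda=3M/\eta$ and use interlacing.

For (b), let $I$ consist of the $i$ with $\varrho(i\mid1,\dots,\lfloor n/2^j\rfloor)\le e^{Mj}\sigma_i^2$ for all $j\ge1$. Then $\Pr(i\notin I)\le\Pr(V_n>M)$, which is below $\eta^2$ for large $M$. For each $j$, at most $2N/2^j$ eigenvalues of $\hat{\mathbf C}[I]$ exceed $(2e^M)^j$. Choosing $j$ with $2N/k<2^j\le4N/k$ gives the claim with $p=1+M/\log2$. □

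The next lemma says that the kriging variance cannot drop suddenly along a regular set. The reason is that if it is nearly constant over a window of sample sizes, it stays so a little beyond that window.

**Lemma A.3.** *Along a regular set, $\varrho_n/\varrho_{n-m}\to1$ in probability whenever $1\le m=o(n)$.*

*Proof.* The variables $y_k=\varrho_n/\varrho_k$, $k\le n$, are nondecreasing in $k$ and lie in $(0,1]$. Let $L$ be the largest integer with $3^Lm\le n/2$, so that $L\to\infty$. By telescoping, some $w=3^jm$ with $j<L$ satisfies $\mathrm E(y_{n-w}-y_{n-3w})\le1/L$. Regularity keeps $y_{n-w}$ away from zero in probability. With $k=n-3w$, we get
$$\varrho_{k+2w}/\varrho_k\to1\quad\text{in probability.}\tag{10}$$

Take $k$ independent locations from $P$, and four further groups of $w$ each. Let $\boldsymbol\Gamma$ be the correlation matrix of the $4w$ kriging errors based on the first $k$ observations. Let $\boldsymbol\Gamma'$ be its submatrix for any two groups.

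Each diagonal entry of $\boldsymbol\Gamma'^{-1}$ is distributed as $\varrho_k/\varrho_{k+2w-1}$. By (10), for any $\epsilon>0$ only $o_p(w)$ of them exceed $1+\epsilon$. Delete these indices, which can only decrease the remaining diagonal entries of the inverse. The eigenvalues $\lambda$ of the resulting correlation matrix satisfy
$$\sum(\lambda+\lambda^{-1}-2)\le2w\epsilon.$$
The summands are nonnegative, and small only for $\lambda$ near one. As $\epsilon$ is arbitrary, $\boldsymbol\Gamma'-\mathbf I$ is negligible relative to its order. Each of the sixteen blocks of $\boldsymbol\Gamma-\mathbf I$ lies in such a submatrix. So $\boldsymbol\Gamma-\mathbf I$ is negligible, and $\boldsymbol\Gamma$ has $o_p(w)$ eigenvalues below $1-\epsilon$.

Now form the Schur complement of the first three groups in $\boldsymbol\Gamma$. Its inverse is a principal submatrix of $\boldsymbol\Gamma^{-1}$, so it too has $o_p(w)$ eigenvalues below $1-\epsilon$. Its trace is thus at least $(1-\epsilon)\{w-o_p(w)\}$. Its $w$ diagonal entries are distributed as $\varrho_{k+3w}/\varrho_k=y_k$. Hence $\mathrm Ey_k\to1$, and $y_k\le y_{n-m}\le1$ completes the proof. □

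### A.4 Negligible Perturbations

**Lemma A.4.** *Let $K'$ be a nonrandom covariance, possibly depending on $n$, with $\varrho_n(K')\ge\varrho_n$ for all locations. Let $\mathbf B$ be its matrix at $x_1,\dots,x_N$. If $\hat{\mathbf B}-\hat{\mathbf C}$ is negligible along a regular set, then $\varrho_n(K')/\varrho_n\to1$ in probability along that set.*

*Proof.* Let $q_1\ge\dots\ge q_N$ be the eigenvalues of $\mathbf Q$. They sum to $N$. We first show that
$$\mathrm E(q_1+\dots+q_r)=o(N)\quad\text{whenever }1\le r=o(N),\tag{11}$$
using the sampling argument of Frieze, Kannan and Vempala (2004).

Let $S$ be an independent, uniformly chosen set of $m=\lceil\sqrt{rN}\rceil$ indices. Let $\Pi$ project onto the span of $e_j$, $j\in S$. If $v$ is a unit eigenvector of $\mathbf Q$ for $q_k$, then $u=\sum_jv_je_j$ has squared norm $q_k$. The vector $(N/m)\sum_{j\in S}v_je_j$ lies in the range of $\Pi$ and estimates $u$ with mean squared error at most $N/m$. So $\mathrm E_S\|\Pi u\|^2\ge q_k-N/m$. Summing over $r$ orthonormal eigenvectors gives
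$$q_1+\dots+q_r\le\frac{rN}m+\mathrm E_S\sum_{i=1}^N\|\Pi e_i\|^2.$$
Within the span of all $N$ observations, $\Pi$ is complementary to $\Pi_{S^c}$. By (9), for $i\notin S$ the variable $\|\Pi e_i\|^2$ is distributed as $1-\varrho_n/\varrho_{n-m}$. Thus
$$\frac1N\mathrm E(q_1+\dots+q_r)\le\frac rm+\frac mN+1-\mathrm E\frac{\varrho_n}{\varrho_{n-m}},$$
and Lemma A.3 gives (11).

Choose $\eta=\eta_n\to0$ so slowly that $s(\hat{\mathbf B}-\hat{\mathbf C})<\eta^2$ with probability tending to one. Put $r=\lceil\eta N\rceil$. On that event, Weyl's inequality bounds the $j$th smallest eigenvalue of $\hat{\mathbf B}$ by $q_{j+r}^{-1}+\eta^2$. Since $q_{j+r}\le N/r\le1/\eta$,
$$\operatorname{tr}\hat{\mathbf B}^{-1}\ge(q_{r+1}+\dots+q_N)/(1+\eta).$$
Each diagonal entry of $\hat{\mathbf B}^{-1}$ is distributed as $\varrho_n/\varrho_n(K')$. This ratio is at most one, and by (11) its mean tends to one. □

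Given a grid of cubical *cells*, let $\mathbf J_{ij}=1$ if $x_i$ and $x_j$ lie in the same cell, and $\mathbf J_{ij}=0$ otherwise. This is a correlation matrix. The following lemma is the usual far-field expansion of fast summation methods (Hackbusch, 2015).

**Lemma A.5.** *Let a grid, numbers $t$ and $\rho\le1$, and a kernel $F$ depend on $n$, with $t^{-d}=o(n)$ and $t/\rho=O(n^{-c})$. Suppose that $|\partial_x^\alpha F(x,y)|\le M_\alpha\rho^{-|\alpha|}$ for all $\alpha$, all $x$ in a fixed neighborhood of $\mathcal D$, and all $y\in\mathcal D$ with $|x-y|\ge\rho/2$. Let $\pi_n$ be the $P$-measure of the points within $\rho$ of a cell boundary. Then the matrix $\mathbf F$ of $F$ satisfies*
$$s(\hat{\mathbf F}-\hat{\mathbf F}\circ\mathbf J)\le\pi_n+o_p(1).$$

*Proof.* Discard the $\{\pi_n+o_p(1)\}N$ rows whose location is within $\rho$ of a cell boundary. Cover $\mathcal D$ by $O(t^{-d})$ disjoint cubes of side $t$. For large $n$, a cube containing a remaining location lies in one cell, at distance at least $\rho/2$ from all other cells. On this cube, each column of $\mathbf F-\mathbf F\circ\mathbf J$ is either zero or within $O\{(t/\rho)^k\}$ of a Taylor polynomial of degree less than $k$. The matrix is therefore one of rank $O(t^{-d})=o(n)$ plus one with entries $O(n^{-ck})$. Take $k$ large and apply (N1). □

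### A.5 The Main Theorems

Let $\mathbf T$ be the matrix with entries $T((x_i-x_j)/\theta)$. By (4) and Lemma A.4, the limit (2) holds along a regular set if $\hat{\mathbf C}\circ\mathbf T-\hat{\mathbf C}$ is negligible there.

*Proof.* (Theorem 2.2) By (4), (ii) implies (i).

Suppose next that $K$ is infinitely differentiable off the diagonal. Fix a grid whose cells have diameter at most $\delta$ and whose cell boundaries have $P$-measure zero. Almost every shift of a grid has the latter property. Apply Lemma A.5 with $F=K$, $t=n^{-1/(2d)}$ and a fixed, arbitrarily small $\rho$. It shows that $\hat{\mathbf C}\circ\mathbf J-\hat{\mathbf C}$ is negligible. The matrix $\mathbf C\circ\mathbf J$ belongs to the covariance $K'$ that equals $K$ within cells and zero across them, and $\varrho_n\le\varrho_n^\delta\le\varrho_n(K')$. Lemmas A.4 and A.1 give (i).

It remains to show that (i) implies (ii). By (5), it suffices to prove (2). If (2) failed, then for some $\epsilon>0$ it would be violated by more than $\epsilon$, with probability above $\epsilon$, on a set of positive upper density. Remove from this set a set of density zero outside which the limit in (i) holds for all $\delta$. By Lemma A.1, what remains contains a strongly regular set. We obtain a contradiction by showing that $\hat{\mathbf C}\circ\mathbf T-\hat{\mathbf C}$ is negligible along it.

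*Step 1: the precision matrix is nearly block diagonal.* Fix a grid with cells of diameter $b$ and boundaries of $P$-measure zero. Let $e_i'$ be the projection of $e_i$ on the observations in the cell of $x_i$. For small $\delta$, that cell contains the ball of radius $\delta$ about $x_i$ with probability close to one. So (9) and (i) give $\mathrm E\|e_i-e_i'\|^2\to0$.

The matrix $\mathbf Q'=(\langle e_i',e_j\rangle)$ is block diagonal, because $e_j$ is orthogonal to all observations in other cells. By the Cauchy–Schwarz inequality for the trace norm,
$$\|\mathbf Q-\mathbf Q'\|_1\le\Big(N\sum_i\|e_i-e_i'\|^2\Big)^{1/2}=o_p(N).$$
Since $\mathbf Q'\circ\mathbf J=\mathbf Q'$, it follows that $\|\mathbf Q-\mathbf Q\circ\mathbf J\|_1=o_p(N)$.

*Step 2: the bounded part of the covariance.* For fixed $\Lambda>0$, put
$$\mathbf U=(\mathbf Q+\Lambda^{-1}\mathbf I)^{-1},\qquad\mathbf U_0=(\mathbf Q\circ\mathbf J+\Lambda^{-1}\mathbf I)^{-1}.$$
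Both have norm at most $\Lambda$, and $\mathbf U_0$ is block diagonal. The resolvent identity gives $\|\mathbf U-\mathbf U_0\|_1=o_p(N)$. Therefore
$$\|\mathbf U\circ\mathbf T-\mathbf U\|_1\le o_p(N)+\sqrt N\,\|\mathbf U_0\circ\mathbf T-\mathbf U_0\|_F\le o_p(N)+N\Lambda\max_{|y|\le b}|T(y/\theta)-1|.$$
As $b$ is arbitrary, $\mathbf U\circ\mathbf T-\mathbf U$ is negligible for every $\Lambda$.

*Step 3: the large eigenvalues.* The remainder
$$\mathbf G=\hat{\mathbf C}-\mathbf U=\hat{\mathbf C}^2(\hat{\mathbf C}+\Lambda\mathbf I)^{-1}$$
satisfies $0\preceq\mathbf G\preceq\hat{\mathbf C}$. Fix $\eta$, and take $p$ and $I$ from Lemma A.2(b). Then fix $0<\gamma<1$. By Lemma A.2(a), we can choose $\Lambda$ so large that, with probability at least $1-\gamma$, at most $\gamma N$ eigenvalues of $\mathbf G$ exceed $\gamma$. With probability at least $1-\eta-\gamma$, we then have $s(\mathbf G)\le2\gamma$ and
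$$\mathbf G[I]=\mathbf G_0+\sum_{k\le\gamma N}g_kv_kv_k^{\mathsf T},\qquad\|\mathbf G_0\|\le\gamma,\quad|v_k|=1,\quad0\le g_k\le(4N/k)^p.$$

Periodize $T(\cdot/\theta)$ with a period so large that its values on $\mathcal D-\mathcal D$ are unchanged. Its Fourier coefficients are nonnegative and decrease faster than any power. Hence, for each integer $R\ge1$, $\mathbf T$ is a matrix of rank at most $R$ plus a positive semidefinite matrix with diagonal at most $M_pR^{-2p}$. It follows that $(v_kv_k^{\mathsf T})\circ\mathbf T[I]$ is a matrix of rank at most $R$ plus one of trace norm at most $M_pR^{-2p}$.

Use $R=\lceil(N/k)^{1/2}\rceil$ for the $k$th term. The ranks sum to at most $4N\sqrt\gamma$. The trace norms, weighted by $g_k$, sum to at most $4^pM_p\gamma N$. Restoring the indices outside $I$, we obtain
$$s(\mathbf G\circ\mathbf T-\mathbf G)\le2\eta+3\gamma+4\sqrt\gamma+2(4^pM_p\gamma)^{1/2}.$$
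The exponent $p$ does not depend on $\gamma$. Taking $\eta$ small and then $\gamma$ small, and adding Step 2, shows that $\hat{\mathbf C}\circ\mathbf T-\hat{\mathbf C}$ is negligible. □

*Proof.* (Theorem 2.3) By Lemma A.1 and (5), it suffices to show that $\hat{\mathbf C}\circ\mathbf T-\hat{\mathbf C}$ is negligible along every regular set. Put $h=n^{-1/d}$. Choose $\epsilon>0$ with $(1-\kappa-4\epsilon)\beta>2\nu$ and $4\epsilon<1$, and set $b_j=h^{1-j\epsilon}$ for $j=1,\dots,4$.

*Step 1: the high frequencies of the taper.* Let $\tau$ be the spectral measure of $T$. Take $2k$ larger than the degree of the polynomial in the Taper Condition. The central difference of $T$ of order $2k$ at the origin gives
$$\int\{2\sin(\omega^{\mathsf T}y/2)\}^{2k}\,d\tau(\omega)=O(|y|^\beta).$$
The average of the integrand over $|y|\le1/R$ is bounded away from zero for $|\omega|\ge R$. So $\tau(|\omega|>R)=O(R^{-\beta})$.

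Split the spectral integral of $T(\cdot/\theta)$ at frequency $1/b_4$ into positive definite parts $T_{\rm lo}+T_{\rm hi}$. Then
$$T_{\rm hi}(0)=O\{(b_4/\theta)^\beta\}=o(h^{2\nu}),\qquad|\partial^\alpha T_{\rm lo}|\le b_4^{-|\alpha|}.$$
By (N2), $\hat{\mathbf C}\circ\mathbf T_{\rm hi}$ is negligible.

*Step 2: reduction to cells.* Take a grid of side $b_3$. By averaging over shifts, we can place it so that the points within $b_2$ of a cell boundary have $P$-measure at most $2db_2/b_3\to0$. By the Derivative Condition, Lemma A.5 applies with $t=b_1$ and $\rho=b_2$ to both $K(x,y)$ and $K(x,y)T_{\rm lo}(x-y)$. Put $\mathbf A=\hat{\mathbf C}\circ\mathbf J$. Then $\hat{\mathbf C}-\mathbf A$ and $\hat{\mathbf C}\circ\mathbf T-\mathbf A\circ\mathbf T_{\rm lo}$ are negligible.

*Step 3: within cells.* Fix $\eta$. By Lemma A.2(a) and Step 2, there is a $\Lambda$ such that, for large $n$ and with probability at least $1-2\eta$, at most $2\eta N$ eigenvalues of $\mathbf A$ exceed $\Lambda$. Split its spectral decomposition at $\Lambda$ as $\mathbf A=\mathbf U+\mathbf G$. Both parts are positive semidefinite and block diagonal, with $\|\mathbf U\|\le\Lambda$ and $\operatorname{rank}\mathbf G\le2\eta N$.

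Within a cell, $|T_{\rm lo}-1|\le T_{\rm hi}(0)+\sqrt d\,b_3/b_4\to0$. So $\|\mathbf U\circ\mathbf T_{\rm lo}-\mathbf U\|_F=o(\sqrt N)$.

Since $b_3/b_4=h^\epsilon$, a Taylor expansion of fixed order writes each diagonal block of $\mathbf T_{\rm lo}$ as a matrix of rank at most $R$ plus one with entries $O(n^{-2\nu/d-2})$. Here $R$ depends on neither $n$ nor $\eta$. The Schur product of $\mathbf G$ with the first part has rank at most $R\operatorname{rank}\mathbf G$, as is seen block by block. Its product with the second part is negligible by (N1), because $|\mathbf G_{ij}|\le\max_xK(x,x)/(\sigma_i\sigma_j)$.

Altogether, with probability at least $1-2\eta$,
$$s(\hat{\mathbf C}\circ\mathbf T-\hat{\mathbf C})\le2(R+1)\eta+o_p(1).$$
Since $\eta$ is arbitrary, the proof is complete. □

## Appendix B: Proofs for the Examples

As before, $h=n^{-1/d}$.

*Proof.* (Proposition 3.1) The monotonicity of $\Delta$ in Section A.1, with the roles of $K$ and the taper exchanged, gives $\varrho_n(K_\theta)\ge K(x^*,x^*)\varrho_n(T(\cdot/\theta))$. Let $r=\min(1,\min_i|x_i-x^*|/\theta)$. A smooth bump of radius $r\theta$ about $x^*$ equals one at $x^*$ and vanishes at all $x_i$. By (3), its squared norm in the reproducing kernel Hilbert space of $T(\cdot/\theta)$ is at most $Mr^{-\beta}$. The Cauchy–Schwarz inequality then gives $\varrho_n(T(\cdot/\theta))\ge r^\beta/M$.

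As the density is bounded, $h^{1-\kappa}/r=O_p(1)$. Hence $\varrho_n/\varrho_n(K_\theta)=O_p(h^{2\nu_0-(1-\kappa)\beta})$, and the exponent is positive. □

*Proof.* (Proposition 3.2) For $k\ge1$, let $n_k=2^{4^k}$, so that $n_{k+1}=n_k^4$. Let $\psi_k$ be smooth, with values in $[0,1]$ and support in $(0,1)$. Require it to equal one on $[2^{-k-3},1-2^{-k-3}]$ and to satisfy $|\psi_k^{(\alpha)}|\le M_\alpha2^{k\alpha}$. With independent standard normal $\xi_{kj}$, define
$$Z(x)=\sum_{k\ge1}n_k^{-1/2}\sum_{j\in\mathbb Z}\xi_{kj}\,\psi_k(n_kx-j).$$
Level $k$ of this sum is independent across cells of length $1/n_k$, and is constant on a *plateau* inside each cell.

The covariance of level $k$ vanishes unless $|x-y|<1/n_k$. Its derivative of order $\alpha$ is thus at most $M_\alpha n_k^{-1}2^{k\alpha}|x-y|^{-\alpha}$. Summing over $k$ gives continuity and the Derivative Condition. For given $n$, take the least $k$ with $n_k\ge n^2$. With probability tending to one, $x^*$ lies on a plateau of level $k$ and its cell contains no observation. Then $\varrho_n\ge1/n_k\ge n^{-8}$, which is the Roughness Condition.

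Now let $n=n_k$. At least three quarters of the cells of level $k$ lie within a plateau of every earlier level, because the endpoints of those plateaus are multiples of $1/n$. The following event therefore has probability bounded away from zero as $k\to\infty$:

- The point $x^*$ lies in such a cell, which contains exactly two observations, say $x_1$ and $x_2$.
- The relative positions of $x^*,x_1,x_2$ in the cell lie in $(0.2,0.3)$, $(0.5,0.6)$ and $(0.7,0.8)$.
- Each of the three points lies on a plateau of level $k+1$, and is alone in its cell of that level.

On this event, the first $k$ levels take the same value at the three points. Averaging the two observations gives $\varrho_n\le\{3/2+o(1)\}n^{-4}$. Linear extrapolation from $x_1,x_2$ gives $\varrho_n(K_\theta)=O(n^{-4})$, since $T$ is of class $C^4$.

Let $w_1,w_2$ be the tapered weights of the two observations. Level $k+1$ contributes at least $(1+w_1^2+w_2^2)n^{-4}$ to both $\mathrm{MSE}_n(K_\theta)$ and $\varrho_n(K_\theta)$. In particular, $w_1$ and $w_2$ are bounded. Let $W$ be a process with covariance $T(\cdot/\theta)$. The contribution of level $k$ to $\varrho_n(K_\theta)$ shows that
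$$\operatorname{Var}\{W(x^*)-w_1W(x_1)-w_2W(x_2)\}=O(n^{-3}).$$

The process $W$ has two mean square derivatives, and $W(x^*)$ and $W'(x^*)$ are uncorrelated with positive variances. A Taylor expansion shows that $1-w_1-w_2$ and $w_1(x_1-x^*)+w_2(x_2-x^*)$ are both $O(n^{-3/2})$. Hence
$$w_1=\frac{x_2-x^*}{x_2-x_1}+o(1)\ge\frac53+o(1).$$
So $\mathrm{MSE}_n(K_\theta)\ge\{34/9+o(1)\}n^{-4}$, which exceeds $2\varrho_n$ for large $k$. □

*Proof.* (Theorem 4.1) After shrinking $\mathcal O$, we may assume that $\nu(\cdot)\ge\nu_{\min}>0$ and that $\nu(\cdot)$ and $K_0$ have bounded derivatives. Let $F_t=t^{\nu(x)+\nu(y)}G_t$. Since $1+|\log t|\le1/t$,
$$|\partial^\alpha F_t(x,y)|\le M_\alpha\,t^{\nu(x)+\nu(y)}(t+|x-y|)^{-|\alpha|}.\tag{12}$$
Integrating over $t$ gives the Derivative Condition.

*Upper bound.* Fix an integer $k>\nu_{\max}$. Almost surely, $x^*$ is a Lebesgue point at which the density is positive. Given $x^*$, the points $(x_i-x^*)/h$ then converge in distribution to a homogeneous Poisson process. Its $\binom{k-1+d}d$ points nearest the origin are almost surely unisolvent for polynomials of degree less than $k$. So there is a predictor that reproduces these polynomials, using a fixed number of observations within distance $O_p(h)$ and weights that are $O_p(1)$.

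Apply (12) and Taylor's formula in both variables. The error variance of this predictor under $F_t$ is $O_p\{t^{2\nu(x^*)}(h/t)^{2k}\}$, uniformly for $t\ge h$. It is $O_p\{h^{2\nu(x^*)}(t/h)^{2\nu_{\min}}\}$, uniformly for $t<h$. Under $K_0$ it is $O_p(h^{2k})$. Integration yields $\varrho_n=O_p(h^{2\nu(x^*)})$.

*Lower bound.* Draw $2n$ locations and fix $0<\rho<1$. Let $I$ index those with no other location within distance $\rho h$. Then $\mathrm E|I^c|\le M\rho^dn$.

On $I$, the absolute off-diagonal row sums of the matrix of $G_t$ are at most $M\{t/(\rho h)\}^{d+1}$. For $t$ below a small multiple of $\rho h$, this matrix is therefore at least a positive constant times the identity. Integrate over these $t$ in (8). The covariance matrix of the variables $h^{-\nu(x_i)}Z(x_i)$, $i\in I$, then has all its eigenvalues at least some $c_\rho>0$. The same argument with smaller $\rho$ shows that the full $2n\times2n$ matrix is almost surely nonsingular.

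By interlacing, the full matrix has at most $|I^c|$ eigenvalues below $c_\rho$. As in Lemma A.3, the same is true of the Schur complement of the first $n$ locations. Suppose that $L$ diagonal entries of this complement are below $c_\rho/2$. The trace of the corresponding principal submatrix gives $c_\rho(L-|I^c|)\le c_\rho L/2$, so $L\le2|I^c|$. Each diagonal entry is distributed as $h^{-2\nu(x^*)}\varrho_n$. Hence
$$\Pr\{h^{-2\nu(x^*)}\varrho_n<c_\rho/2\}\le2M\rho^d,$$
and $\rho$ is arbitrary.

The two bounds imply (7), and also the Roughness Condition for every $\nu>\nu_{\max}$. Theorem 2.3 gives the remaining claims. □

## References

Bolin, D. and Wallin, J. (2016). Spatially adaptive covariance tapering. *Spatial Statistics*, **18**, 163–178.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, **34**, 251–270.

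Frieze, A., Kannan, R., and Vempala, S. (2004). Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, **51**, 1025–1041.

Furrer, R., Bachoc, F., and Du, J. (2016). Asymptotic properties of multivariate tapering for estimation and prediction. *Journal of Multivariate Analysis*, **149**, 177–191.

Furrer, R., Genton, M. G., and Nychka, D. (2006). Covariance tapering for interpolation of large spatial datasets. *Journal of Computational and Graphical Statistics*, **15**, 502–523.

Garoni, C. and Serra-Capizzano, S. (2017). *Generalized Locally Toeplitz Sequences: Theory and Applications, Volume I*. Springer, Cham.

Hackbusch, W. (2015). *Hierarchical Matrices: Algorithms and Analysis*. Springer, Berlin.

Kassi, O., Stankewitz, B., and Szabó, B. (2026). Posterior contraction rates for banded approximations of Gaussian processes. arXiv:2611.16482.

Kirchner, K. and Bolin, D. (2022). Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. *The Annals of Statistics*, **50**, 1038–1065.

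Oppenheim, A. (1930). Inequalities connected with definite Hermitian forms. *Journal of the London Mathematical Society*, **5**, 114–119.

Paciorek, C. J. and Schervish, M. J. (2006). Spatial modelling using a new class of nonstationary covariance functions. *Environmetrics*, **17**, 483–506.

Schäfer, F., Sullivan, T. J., and Owhadi, H. (2021). Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Modeling & Simulation*, **19**, 688–730.

Stein, M. L. (1993). A simple condition for asymptotic optimality of linear predictions of random fields. *Statistics & Probability Letters*, **17**, 399–404.

Stein, M. L. (2002). The screening effect in kriging. *The Annals of Statistics*, **30**, 298–323.

Stein, M. L. (2005). Nonstationary spatial covariance functions. Technical report, University of Chicago.

Stein, M. L. (2011). When does the screening effect hold? *The Annals of Statistics*, **39**, 2795–2819.

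Stein, M. L. (2013). Statistical properties of covariance tapers. *Journal of Computational and Graphical Statistics*, **22**, 866–885.

Wang, D. and Loh, W.-L. (2011). On fixed-domain asymptotics and covariance tapering in Gaussian random field models. *Electronic Journal of Statistics*, **5**, 238–269.

Wendland, H. (1995). Piecewise polynomial, positive definite and compactly supported radial functions of minimal degree. *Advances in Computational Mathematics*, **4**, 389–396.

Wendland, H. (1998). Error estimates for interpolation by compactly supported radial basis functions of minimal degree. *Journal of Approximation Theory*, **93**, 258–272.

Xiang, X., Dai, W., Genton, M. G., and Wang, W. (2026). Rate-preserving shrinking-support Gaussian process prediction. arXiv:2609.31284.
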